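# IMPORTANCE SAMPLING FOR ALL PORTFOLIOS AT ONCE: DISTRIBUTION-FREE MINIMAX RATES FOR CONDITIONAL VALUE-AT-RISK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how well one importance sampling distribution can estimate the conditional value-at-risk (CVaR) of every portfolio of $d\ge2$ assets, when returns are only assumed to have a finite mean. Errors are measured relative to the CVaR of the absolute loss, which is at most twice the CVaR for symmetric returns. As the tail probability $\alpha$ tends to zero, the best achievable variance, in the worst case over return distributions, stays bounded if and only if $d\le5$. For $d\ge6$ its exact order is $\alpha^{-(d-5)/(d-1)}$. We also determine the minimax order of the uniform error of the standard estimator with $n$ scenarios, including logarithmic factors. It is $n^{-1/2}$ regardless of $\alpha$ exactly when $d\le4$. Our sampler depends on the return distribution, and we count scenarios, not the cost of generating them.

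## 1 INTRODUCTION

Limits on tail risk are commonly enforced by simulation. A manager draws scenarios for the asset returns and then optimizes the portfolio against them. The more extreme the tail, the fewer scenarios bear on the limit. Importance sampling is the usual remedy, but the scenarios must be drawn before the portfolio is chosen, and different portfolios suffer their losses in different places.

Let $\xi\in\mathbb R^d$ be the vector of returns, and let $C_\beta(x)$ be the CVaR of the loss $-\xi^tx$ at confidence level $\beta=1-\alpha$. We consider the program

$$\max_x\{c^tx \mid x\in X\cap X^0,\ C_\beta(x)\le b\},\tag{1}$$

where $X^0=\{x\in\mathbb R^d_+:\sum_ix_i\le1\}$, $X$ is a convex polytope containing $0$, and $b>0$.

Wang and Ahmed (2008) and Ghosh (2008) bound the error of sample average approximations to such programs. Ghosh places the approximate feasible set between two dilates of the true one, with factors of about $1\pm\sqrt{M/n}$. Here $M$ is the largest squared coefficient of variation of the CVaR estimator over all portfolios, and he suggests designing estimators to reduce it. Under ordinary sampling $M$ can be of order $1/\alpha$, or infinite. We ask whether a change of measure can always keep $M$ bounded, *with no model for the tails*. The answer turns out to depend on the number of assets.

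Existing guarantees for rare losses rest on tail models. Glasserman et al. (2000) treat a single portfolio with normal risk factors. Deo and Murthy (2021) and Deo et al. (2022) obtain sample complexity $o(\alpha^{-\epsilon})$, for every $\epsilon>0$, in the estimation and optimization of CVaR under regularity conditions on the tails. Blanchet et al. (2024) and Senapati et al. (2025) treat chance and CVaR constraints with regularly varying risk factors. These samplers are cheaper than ours, and for $d\ge6$ the tail models permit better rates. Our lower bounds show that some such restriction is then unavoidable.

Two other lines of work are close. Fairbrother et al. (2018) concentrate scenarios in the region where some portfolio has a tail loss. Beh and Morio (2026) characterize minimax sampling densities for finitely many expectations. We know of no earlier determination of the distribution-free cost of serving all portfolios.

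Our sampler picks a random point on a large sphere and draws from the fraction $2\alpha$ of the distribution nearest to that point. Projection from a surrounding sphere is the device by which Dudley (1974) and Bronshtein and Ivanov (1975) approximate convex bodies, and Yu et al. (2008) use its nearest-neighbor form to build coresets. The principle of sampling a point according to its largest possible contribution is that of Langberg and Schulman (2010). Dudley's exponent $(d-1)/2$ also causes a change of regime at $d=5$ in the reconstruction of convex bodies (Gardner et al. 2006).

Section 2 sets out the problem. Section 3 determines the best value of $M$. Section 4 gives the finite-sample rate and the resulting optimality gap. Section 5 treats many confidence levels at once, and Section 6 lists open questions.

## 2 THE OPTIMIZATION PROBLEM

Write $Z=-\xi$, with law $P$ and expectation $E$. Throughout, $d\ge2$, $0<\alpha\le1/4$ and

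$$m=(d-1)/2 .$$

The letters $K$ and $k$ denote large and small positive constants that depend only on $d$ and may change from line to line. The norm $|\cdot|$ is Euclidean, $B(y,\varrho)$ is a closed ball, and $B=B(0,1)$.

For an integrable loss $Y$, put

$$V_\beta(Y)=\inf\{t:P(Y>t)\le\alpha\},\qquad C_\beta(Y)=\min_t\{t+\alpha^{-1}E(Y-t)^+\}.$$

The minimum is attained at $V_\beta(Y)$, and $C_\beta$ is monotone, subadditive and positively homogeneous (Rockafellar and Uryasev 2002). We write $V_\beta(x)$ and $C_\beta(x)$ when $Y=Z^tx$. Let $\Theta=\{\theta\in\mathbb R^d_+:\sum_i\theta_i=1\}$.

**Assumption 1** *The vector $\xi$ has a finite mean and is not concentrated on a proper linear subspace, and $C_\beta(\theta)>0$ on $\Theta$.*

The function $S(x)=C_\beta(|Z^tx|)$ is then a norm, and we measure errors against it. The ratio

$$\kappa=\max_{\theta\in\Theta}S(\theta)/C_\beta(\theta)$$

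converts such errors into relative errors. If $\xi$ is symmetric about the origin, then $S(x)\le2C_\beta((Z^tx)^+)=2C_\beta(x)$, so $\kappa\le2$ at every level. If $\xi$ is symmetric about $\mu$, the same argument gives $\kappa\le2+3\max_\Theta|\mu^t\theta|/C_\beta(\theta)$, a bound that does not increase with $\beta$.

A *sampler* is a probability law $Q$ with $P\ll Q$. Its weight function is $W=\alpha^{-1}dP/dQ$. Given independent draws $Z_1,\dots,Z_n$ from $Q$, the standard estimator is

$$\hat C_\beta(x)=\inf_t\Big\{t+\frac1n\sum_{i=1}^nW(Z_i)(Z_i^tx-t)^+\Big\}.\tag{2}$$

Substituting (2) into (1) gives a linear program. Define

$$\sigma_Q^2(x)=\operatorname{Var}_Q\big[W(Z)(Z^tx-V_\beta(x))^+\big],\qquad M(Q)=\sup_{\theta\in\Theta}\frac{\sigma_Q^2(\theta)}{C_\beta^2(\theta)}.\tag{3}$$

Under the usual regularity conditions, $\sigma_Q^2(x)$ is the variance in the central limit theorem for (2) (Sun and Hong 2010). We take (3) as the definition for every $P$.

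## 3 THE VARIANCE CONSTANT

**Theorem 1** *Let $\Psi=1$ for $d\le5$, and $\Psi=\alpha^{-(d-5)/(d-1)}$ for $d\ge6$.*

*a) Under Assumption 1 there is a sampler $Q$ with $\sigma_Q^2(x)\le K\Psi S^2(x)$ for all $x\in\mathbb R^d$. In particular, $M(Q)\le K\kappa^2\Psi$.*

*b) If $\alpha\le k$, there is a bounded symmetric law for which every sampler has $M(Q)\ge k\Psi$. For $d\ge5$, the uniform law on the unit sphere is one.*

We first choose coordinates and define the sampler. By the theorem of John (1948), there is an invertible matrix $T$ with $|w|\le S(Tw)\le\sqrt d\,|w|$ for all $w$. Replace $Z$ by $d^{-3/2}T^tZ$ and $x$ by $d^{3/2}T^{-1}x$. Losses are unchanged, and in the new coordinates

$$|x|\le d^{3/2}S(x),\qquad C_\beta(|Z|)\le\sum_iS(e_i)\le1 .$$

The second inequality gives

$$P(|Z|>1)\le\alpha,\qquad E[|Z|;|Z|>1]\le\alpha .\tag{4}$$

It therefore suffices to prove the upper bounds of this section and the next for unit vectors $u$, with $1$ in place of $S$.

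Call the points $y$ with $|y|=2$ *anchors*, and let $\pi$ be the uniform law on them. Put $F_y(\varrho)=P(B(y,\varrho))$. Let $g_y(z)$ be the length of the set

$$\{w\in[0,1]:(1-w)F_y(|z-y|-)+wF_y(|z-y|)\le2\alpha\}.$$

This is the indicator of the mass $2\alpha$ nearest to $y$, with ties shared, so $Eg_y(Z)=2\alpha$. The definition shows that

$$g_y(z)<1\ \Longrightarrow\ F_y(|z-y|)>2\alpha\ \text{ and }\ g_y=0\text{ outside }B(y,|z-y|).\tag{5}$$

Put $a(z)=\int g_y(z)\,\pi(dy)$. Our sampler is

$$\frac{dQ}{dP}(z)=\frac{\alpha+a(z)+|z|1\{|z|>1\}}{A\alpha},\qquad W(z)=\frac{A}{\alpha+a(z)+|z|1\{|z|>1\}}.\tag{6}$$

The normalizing constant $A$ lies in $[3,4]$ by (4).

We use repeatedly the fact that a cap $\{z:z^tu>1-h\}$ of the unit sphere, with $0<h\le1$, has normalized area between $kh^m$ and $Kh^m$.

**Lemma 1** *There is $k_0\in(0,1]$, depending only on $d$, with the following property. For $z\in B$, $|u|=1$ and $0<h\le2$, there is a set $\mathcal Y$ of anchors with $\pi(\mathcal Y)\ge k_0h^m$ such that*

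$$B(y,|y-z|+h/4)\subset\{z':u^tz'>u^tz-h\}\quad\text{for all }y\in\mathcal Y .$$

**Proof:** The ray from $z$ in direction $u$ meets the anchor sphere at a point $y_0$ with $|y_0-z|\ge1$. Let $\mathcal Y$ be the set of anchors within $\sqrt h/2$ of $y_0$. This cap has the required measure.

For $y\in\mathcal Y$, write $y-z=\lambda u+w$ with $w\perp u$. Then $\lambda>0$, $|w|^2\le h/4$ and $|y-z|\ge1$, so

$$|y-z|-\lambda=\frac{|w|^2}{|y-z|+\lambda}\le h/4 .$$

Every $z'$ in the ball therefore satisfies $u^tz'\ge u^ty-|y-z|-h/4\ge u^tz-h/2$. □

Let $v(u)=V_{1-2\alpha}(u)$. Then

$$P(Z^tu>v(u))\le2\alpha\le P(Z^tu\ge v(u)),\qquad -1\le v(u)\le V_\beta(u),$$

where the bound $-1$ follows from (4) and $\alpha\le1/4$. Define

$$r(z)=\sup_{|u|=1}(z^tu-v(u))^+\le|z|+1 .$$

**Lemma 2** *The sampler (6) satisfies $W\le K/(\alpha+r^m)$ on $B$. Moreover, let $|u|=1$, $t\ge v(u)$ and $f(z)=W(z)(z^tu-t)^+$. Then $f\le Wr$, and*

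$$E_Q[f^2;G]\le2\sup_GWr^2\ \text{ for measurable }G\subset B,\qquad f\le8\text{ on }B^c,\qquad E_Q[f^2;B^c]\le16 .$$

**Proof:** Let $z\in B$ and $h=z^tu-v(u)>0$. For the anchors of Lemma 1, the ball $B(y,|y-z|)$ lies in $\{z':u^tz'>v(u)\}$, so its mass is at most $2\alpha$. By (5), $g_y(z)=1$. Hence $a(z)\ge k_0h^m$. Taking the supremum over $u$ gives $a\ge k_0r^m$ on $B$, which proves the first claim.

Next, $E_Q[f^2;G]=\alpha^{-1}E[W((Z^tu-t)^+)^2;G]$ for any measurable $G$. The integrand is at most $Wr^2$ and vanishes outside an event of probability at most $2\alpha$. On $B^c$ we have $W\le4/|z|$ and $r\le2|z|$, and (4) gives the last two bounds. □

The lower bounds use the laws

$$P_\gamma=\frac\alpha\gamma\,\mathcal U+\Big(1-\frac\alpha\gamma\Big)\delta_0,\qquad\alpha\le\gamma\le\gamma_0,$$

where $\mathcal U$ is uniform on the unit sphere and $\gamma_0$ is a small constant depending on $d$. These laws satisfy Assumption 1.

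**Lemma 3** *Under $P_\gamma$, all unit vectors have the same value-at-risk $V>0$ and the same CVaR $V+D\le1$, with $D\ge k\gamma^{1/m}$. For every sampler $Q$ there are $J\ge\max(2,k/\gamma)$ unit vectors $u_j\in\mathbb R^d_+$ whose caps $A_j=\{z:|z|=1,\ z^tu_j>V\}$ are disjoint and satisfy $Q(A_j)\le1/J$.*

**Proof:** We have $V=1-h$, where a cap of height $h$ has normalized area $\gamma$. Thus $h$ is of order $\gamma^{1/m}$. The cap of height $h/2$ has $P_\gamma$-mass at least $k\alpha$, so $D=\alpha^{-1}E(Z^tu-V)^+\ge kh$.

A maximal $3\sqrt h$-separated set of unit vectors in the orthant has $N\ge kh^{-m}\ge k/\gamma$ elements, and their caps are disjoint. Take $J=\lfloor N/2\rfloor$. Fewer than $J$ of the caps can have $Q$-mass above $1/J$, so at least $J$ remain. □

**Proof of Theorem 1:** For a), Lemma 2 with $t=V_\beta(u)$ gives

$$\sigma_Q^2(u)\le16+K\sup_{0\le r\le2}\frac{r^2}{\alpha+r^m}.$$

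The supremum is bounded when $m\le2$, that is, when $d\le5$. For $m>2$, splitting at $r=\alpha^{1/m}$ bounds it by $\alpha^{2/m-1}=\Psi$.

For b), the variable $W(Z)(Z^tu_1-V)^+$ has $Q$-mean $D$ and vanishes almost surely outside $A_1$. By Cauchy–Schwarz its second moment is at least $D^2J$. Hence

$$M(Q)\ge D^2(J-1)\ge k\gamma^{2/m-1}.$$

Take $\gamma=\alpha$ for $d\ge5$, and $\gamma=\gamma_0$ for $d\le4$. □

## 4 OPTIMALITY GAP

The constant $M$ describes one portfolio at a time in the large-sample limit. To compare feasible sets we need a bound for all portfolios together at a given $n$. For $\tau\ge1$, put $\gamma=\max\{\alpha,(\tau+\log n)/n\}$ and

$$\varepsilon(n,\alpha,\tau)=\begin{cases}\sqrt{\tau/n},&d\le4,\\[1mm] \gamma^{2/(d-1)}\sqrt{\dfrac{\tau+\log(1/\gamma)}{n\gamma}},&d\ge5.\end{cases}$$

**Theorem 2** *a) Let Assumption 1 hold and let $n\ge K\tau$. With the sampler (6), with probability at least $1-e^{-\tau}$,*

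$$|\hat C_\beta(x)-C_\beta(x)|\le K\varepsilon(n,\alpha,\tau)\,S(x)\quad\text{for all }x\in\mathbb R^d .$$

*b) Let $\alpha\le k$ and $n\ge K$. There is a bounded symmetric law such that, for every sampler, with probability at least $1/338$,*

$$\hat C_\beta(\theta)\le\big(1-k\varepsilon(n,\alpha,1)\big)C_\beta(\theta)\quad\text{for some }\theta\in\Theta .$$

Thus, for fixed $\tau$, the worst rate over all confidence levels is $n^{-1/2}$ for $d\le4$ and $(\log n/n)^{2/(d-1)}$ for $d\ge5$. For $d=5$ and large $n$, the minimax uniform error has order $\sqrt{\log(1/\alpha)/n}$ even though $M$ is bounded. So $M$ alone does not govern the simultaneous comparison of feasible sets.

Let $\Omega=\{x\in\mathbb R^d_+:C_\beta(x)\le b\}$, and define $\Omega_n$ in the same way from $\hat C_\beta$. Let $x^*$ solve (1), and let $x_n^*$ solve its approximation.

**Corollary 1** *Suppose that $\eta=K\kappa\,\varepsilon(n,\alpha,\tau)<1$. On the event of Theorem 2a, for all $c$, $b$ and $X$ as in (1),*

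$$\frac{\Omega}{1+\eta}\subseteq\Omega_n\subseteq\frac{\Omega}{1-\eta},\qquad \frac{c^tx^*}{1+\eta}\le c^tx_n^*\le\frac{c^tx^*}{1-\eta},$$

*and $(1-\eta)x_n^*$ is feasible for (1).*

**Proof:** On the orthant, $(1-\eta)C_\beta\le\hat C_\beta\le(1+\eta)C_\beta$. Both functions are positively homogeneous, and shrinking a point of $X\cap X^0$ toward $0$ keeps it in that set. □

By Theorem 2b, no sampler can improve the order of $\eta$ in the second inclusion for all laws with $\kappa\le2$.

The main difficulty in part a) is that $n\alpha$ may be far below one. We must show that the sample still carries enough weight near the tail of every portfolio. The next lemma shows that the same anchors achieve this.

**Lemma 4** *Let $\alpha\le\gamma'\le1$ and $h=(\gamma')^{1/m}$. Put $s=0$ if $\gamma'=\alpha$, and $s=h$ otherwise. For $|u|=1$, let $H_u=\{z:z^tu\ge v(u)-s\}$. Then the sampler (6) satisfies*

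$$E_Q\big[\min\{W,8/(k_0\gamma')\};H_u\big]\ge2 .$$

**Proof:** Put $\omega=k_0\gamma'=k_0h^m$. By (6), the left side is at least $\alpha^{-1}E[\psi;H_u]$, where

$$\psi(z)=\min\big\{1,\ 2(\alpha+a(z)+1\{|z|>1\})/\omega\big\}.$$

The set $H^0=\{z:z^tu\ge v(u)\}\subset H_u$ has mass at least $2\alpha$, so we are done if $\psi=1$ on $H^0$.

Otherwise $\gamma'>\alpha$, and there is a point $z\in H^0\cap B$ with $a(z)<\omega/2$. Take $\mathcal Y$ from Lemma 1 for this $z$, $u$ and $h$. The set $\mathcal Y'=\{y\in\mathcal Y:g_y(z)<1\}$ has $\pi(\mathcal Y')\ge\omega/2$. For $y\in\mathcal Y'$, (5) and Lemma 1 show that $g_y$ vanishes outside $H_u$. Hence

$$\nu=\frac1{\pi(\mathcal Y')}\int_{\mathcal Y'}g_y\,\pi(dy)$$

satisfies $E[\nu;H_u]=2\alpha$. Since $\nu\le\min\{1,2a/\omega\}\le\psi$, the claim follows. □

We use two published inequalities.

The first combines Proposition 2.1 of Giné and Guillou (2001) with the concentration inequality of Bousquet (2002). Let $\mathcal F$ be a countable VC-subgraph class whose index is bounded in terms of $d$. Suppose that $0\le f\le U$ and $E_Qf^2\le\lambda U^2$ for all $f\in\mathcal F$, where $0<\lambda\le1$. Then, for $\tau'\ge1$, with probability at least $1-e^{-\tau'}$,

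$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(Z_i)-E_Qf\Big|\le KU\Big(\sqrt{\frac{\lambda\ell}n}+\frac\ell n\Big),\qquad\ell=\tau'+\log\frac1\lambda .\tag{7}$$

Our classes consist of a fixed nonnegative function multiplied either by $(z^tu-t)^+$ or by a nonnegative multiple of a halfspace indicator. Their subgraphs are Boolean combinations of boundedly many positivity sets of finite-dimensional function spaces, so the index condition holds.

The second is due to Feige (2006, Theorem 1). If $Y_1,\dots,Y_n$ are independent, identically distributed and nonnegative, with finite mean $\mu>0$, then

$$\Pr\Big\{\sum_iY_i<(n+1)\mu\Big\}\ge1/13 .\tag{8}$$

**Proof of Theorem 2a:** Let $\gamma'=\max\{\alpha,\Lambda(\tau+\log n)/n\}$, where $\Lambda\ge1$ is a constant fixed in Step 1. Then $\gamma\le\gamma'\le\Lambda\gamma$, and $\gamma'\le1$ when $n\ge K\tau$. Take $h$ and $s$ from Lemma 4. Write $\hat\Phi_u(t)$ for the expression in braces in (2) at $x=u$, and $\Phi_u(t)$ for its expectation.

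We restrict $u$ to a countable dense set. On the event of Step 1, $\hat C_\beta$ is finite and convex, so the final bound extends to all $u$ by continuity. Continuity likewise lets us use countably many $t$.

*Step 1: the location of the minimum.* Scale down each function $\min\{W,8/(k_0\gamma')\}1_{H_u}$ so that its $Q$-mean is exactly $2$. Lemma 4 permits this. Apply (7) with $U=8/(k_0\gamma')$, $\lambda=\gamma'$ and $\tau'=\tau+\log3$. Since $\ell\le K(\tau+\log n)$, the deviation is at most $K\Lambda^{-1/2}$. Fix $\Lambda$ so that this is at most $1$.

With probability at least $1-e^{-\tau}/3$, we then have

$$\frac1n\sum_iW(Z_i)1\{Z_i\in H_u\}\ge1\quad\text{for all }u .$$

On this event $\hat\Phi_u$ is nonincreasing on $t\le v(u)-s$. Hence both $\hat\Phi_u$ and $\Phi_u$ attain their minima on $t\ge v(u)-s$.

*Step 2: the uniform deviation.* Let

$$\Delta=\sup\{|\hat\Phi_u(t)-\Phi_u(t)|:t\ge v(u)+s\},$$

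where the supremum is also over $u$. The functions $f=W(z)(z^tu-t)^+$ involved vanish unless $r(z)>s$. We split them by region.

On $B^c$, Lemma 2 and (7) bound the deviation by $K\sqrt{\tau/n}\le K\varepsilon$, outside an event of probability $e^{-\tau}/3$.

Inside $B$, put $h_j=2^jh$ for those $j\ge0$ with $h_j<4$. Define

$$G_0=B\cap\{s<r\le h\},\qquad G_j=B\cap\{h_j/2<r\le h_j\}\quad(j\ge1).$$

The set $G_0$ is empty unless $\alpha=h^m$. Lemma 2 therefore gives, for every $j$,

$$f1_{G_j}\le Kh_j^{1-m},\qquad E_Q[f^2;G_j]\le Kh_j^{2-m}.\tag{9}$$

Apply (7) with $U=Kh_j^{1-m}$, $\lambda=(h_j/4)^m$ and $\tau'=\tau+\log(24/h_j)$. The failure probabilities sum to at most $e^{-\tau}/3$. Also $\ell\le K(\tau+\log n)\le Kn\lambda$, so the square-root term in (7) dominates up to a constant. The deviation on $G_j$ is thus at most

$$Kh_j^{1-m/2}\sqrt{\frac{\tau+\log(4/h_j)}n}.\tag{10}$$

If $d\le4$, then $m<2$, and these bounds sum to at most $K\sqrt{\tau/n}$.

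If $d\ge5$, then $m\ge2$, and Lemma 2 shows that (9) holds with $j=0$ on the right for the whole set $B\cap\{r>s\}$. We apply (7) once to this set and obtain (10) with $j=0$, which is at most $K\varepsilon$. In both cases $\Delta\le K\varepsilon$.

*Step 3: comparison of the minima.* Moving $t$ to the right by $2s$ increases either $\Phi_u$ or $\hat\Phi_u$ by at most $2s$. Steps 1 and 2 therefore give

$$|\hat C_\beta(u)-C_\beta(u)|\le\Delta+2s .$$

It remains to check that $s\le K\varepsilon$ when $s>0$. In that case $\gamma'=\Lambda(\tau+\log n)/n$. For $d\le4$,

$$s\le(\gamma')^{2/3}\le K\Big[\frac\tau n\Big(1+\log\frac n\tau\Big)\Big]^{2/3}\le K\sqrt{\tau/n}.$$

For $d\ge5$, we have $n\gamma\le\Lambda(\tau+\log(1/\gamma)+\log(n\gamma))$. Absorbing the last term gives $n\gamma\le K(\tau+\log(1/\gamma))$. Hence $\varepsilon\ge k\gamma^{1/m}\ge ks$. □

**Proof of Theorem 2b:** Use the law $P_\gamma$, with $\gamma=\max\{\alpha,(1+\log n)/n\}$ for $d\ge5$ and $\gamma=\gamma_0$ for $d\le4$. For small $\alpha$ and large $n$ we have $\alpha\le\gamma\le\gamma_0$ and $n\gamma\ge\log(1/\gamma)$. In the notation of Lemma 3, put

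$$T_j=\frac1n\sum_iW(Z_i)(Z_i^tu_j-V)^+,\qquad \zeta=k_1\sqrt{\frac{\log(1/\gamma)}{n\gamma}},$$

where $k_1<1$ is a small constant. Then $\hat C_\beta(u_j)\le V+T_j$, and $4/n\le\zeta<1$ for large $n$.

Let $p_j=Q(A_j)\le1/J\le1/2$, and define $Q_j$ by

$$L_j=\frac{dQ_j}{dQ}=\frac{1-\zeta1_{A_j}}{1-\zeta p_j}.$$

If the sample is drawn from $Q_j$, the mean of $T_j$ is $D(1-\zeta)/(1-\zeta p_j)\le D(1-\zeta/2)$. By (8), the event

$$\mathcal E=\{T_j\le D(1-\zeta/4)\text{ for some }j\}$$

has probability at least $1/13$ under each product law $Q_j^n$.

The caps are disjoint, so direct calculation gives

$$E_QL_jL_l\le1\quad(j\ne l),\qquad E_QL_j^2\le1+4\zeta^2/J .$$

The average likelihood ratio $\bar L=J^{-1}\sum_j\prod_iL_j(Z_i)$ therefore satisfies

$$E_{Q^n}\bar L^2\le1+J^{-1}e^{4n\zeta^2/J}\le1+J^{-1}\gamma^{-1/2}\le2 ,$$

provided that $k_1$ and $\gamma_0$ are small. By Cauchy–Schwarz,

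$$1/13\le E_{Q^n}[\bar L;\mathcal E]\le\sqrt{2Q^n(\mathcal E)},$$

so $Q^n(\mathcal E)\ge1/338$. On $\mathcal E$, some $u_j$ has $C_\beta(u_j)-\hat C_\beta(u_j)\ge D\zeta/4\ge k\varepsilon(n,\alpha,1)$. Since $C_\beta(u_j)\le1$, rescaling $u_j$ into $\Theta$ completes the proof. □

**Remark 1** *Stratified, adaptive or deterministic selection of scenarios from the support of $P$ can gain at most a logarithmic factor in the worst case over $\beta$ when $d\ge5$. Under $\mathcal U$, any $n$ points miss some cap of height $kn^{-1/m}$ centered at a nonnegative unit vector $u$. Whatever the weights, (2) is at most $\max_iZ_i^tu$, whereas $C_\beta(u)\ge1-K\alpha^{1/m}$. The error is thus at least of order $n^{-2/(d-1)}$ once $n\alpha$ is small.*

## 5 SEVERAL CONFIDENCE LEVELS

Ghosh (2008) remarks that his argument should extend to other coherent risk measures. Spectral risk measures are averages of CVaR over confidence levels, so it is natural to ask for one sampler that serves all levels. For bounded returns, this moves the critical dimension from five to three. Write $\sigma^2_{Q,\beta'}$ for the variance in (3) at level $\beta'$.

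**Theorem 3** *Let $2\le d\le5$ and $|\xi|\le1$.*

*a) If $d\le3$, one sampler satisfies $\sigma^2_{Q,\beta'}(x)\le K|x|^2$ for all $x$ and all $\beta'\in(0,1)$. If $d\in\{4,5\}$, one sampler satisfies*

$$\sigma^2_{Q,\beta'}(x)\le K(\log(1/\alpha))^{(d-3)/2}|x|^2$$

*for all $x$ and all $\beta'\in(0,1-\alpha]$.*

*b) If $d\in\{4,5\}$ and $\alpha\le k$, there is a symmetric law on $B$ such that every sampler has $\sigma^2_{Q,\beta'}(u)\ge k(\log(1/\alpha))^{(d-3)/2}$ for some unit $u\in\mathbb R^d_+$ and some $\beta'\in[1/2,1-\alpha]$.*

**Proof:** a) We work in the original coordinates. Let $p=\min\{1,2-m\}$, with the convention $0^0=1$. Put $I=\infty$ for $d\le3$, and $I=\lceil\log_2(1/\alpha)\rceil$ otherwise. For each anchor $y$ and each integer $0\le i\le I$, define

$$\varrho_i=\inf\{\varrho:F_y(\varrho)\ge2^{-i}\}\in[1,3],\qquad\Delta_i=\varrho_i-\varrho_{i+1},$$

where $\varrho_{I+1}=1$ if $I$ is finite. Let

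$$\varphi(z)=\int\sum_i2^i\Delta_i^p\,1\{|z-y|<\varrho_i\}\,\pi(dy),\qquad\frac{dQ}{dP}=\frac{1+\varphi}{1+E\varphi}.$$

We have $P(|Z-y|<\varrho_i)\le2^{-i}$ and $\sum_i\Delta_i\le2$. Hence $E\varphi\le2$ for $d\le3$. For $d\in\{4,5\}$, concavity gives $E\varphi\le2(I+1)^{1-p}=2(I+1)^{(d-3)/2}$.

Fix a unit vector $u$ and a tail probability $\lambda=1-\beta'$ in the stated range. Choose $j\le I$ with $2^{-j-1}\le\lambda<2^{-j}$. Let $z$ be a point of the support with $h=z^tu-V_{\beta'}(u)>0$.

For the anchors of Lemma 1, $F_y(|y-z|+h/4)\le\lambda$, so $\varrho_j\ge|y-z|+h/4$. By telescoping, the $\Delta_i$ with $i\ge j$ and $\varrho_i>|y-z|$ sum to at least $h/4$. For $I=\infty$ this uses $\lim_i\varrho_i\le|y-z|$, which holds because $z$ is in the support. Since $p\le1$ and $m+p\le2$,

$$\varphi(z)\ge k_0h^m2^j(h/4)^p\ge kh^2/\lambda .$$

Consequently

$$\sigma^2_{Q,\beta'}(u)\le\frac{1+E\varphi}{\lambda^2}\,E\Big[\frac{((Z^tu-V_{\beta'}(u))^+)^2}{1+\varphi(Z)}\Big]\le K(1+E\varphi).$$

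b) Put $I=\lfloor\log(1/\alpha)\rfloor$ and $h=1/(2I)$. For $0\le i<I$, let $Z$ be uniform on the sphere of radius $1-ih$ with probability $w_i=2^i/(2^I-1)$. For $0\le j<I$, put $t_j=1-(j+1)h$ and $\lambda_j=P(Z^tu>t_j)$. The cap estimate gives

$$kw_jh^m\le\lambda_j\le K\sum_{i\le j}w_i((j+1-i)h)^m\le Kw_jh^m .$$

For large $I$ it follows that $\alpha\le e^{-I}\le\lambda_j\le1/2$. Also $V_{1-\lambda_j}(u)\le t_j$.

The cap $A_{j,u}=\{z:|z|=1-jh,\ z^tu>t_j+h/2\}$ has mass at least $k\lambda_j$. As $j$ and the nonnegative unit vector $u$ vary, we can select at least $kIh^{-m}$ disjoint caps of this form. One of them has $Q$-mass at most $Kh^m/I$.

For that cap, let $f=\lambda_j^{-1}(dP/dQ)(Z^tu-V_{1-\lambda_j}(u))^+$. Then $E_Q[f;A_{j,u}]\ge kh$, so Cauchy–Schwarz gives

$$E_Qf^2\ge kIh^{2-m}\ge kI^{m-1}.$$

Since $E_Qf\le2$ and $m-1=(d-3)/2>0$, the claim follows for large $I$. □

## 6 FUTURE DIRECTIONS

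Our rates are sharp in $n$ and $\alpha$ for fixed $d$ and bounded $\kappa$. We have not optimized the dependence on $d$ or on $\kappa$, and the constants from our proofs grow at least exponentially with $d$.

The sampler (6) requires the distribution of the distance from each anchor. When $P$ is a large pool of stored scenarios this is a nearest-neighbor computation, and the results concern how far the pool can be thinned before optimization. For a general simulation model, the cost of learning a comparable sampler remains to be determined.
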